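# Root Metrics: Tight Bounds For Quantifying The Regret Of Training On A Proxy Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward metrics are meant to tell us what we lose by training on a learnt reward function. STARC metrics bound this loss from above and below, but only when the loss is measured on an adversarially chosen pair of policies. In this paper we determine how well a pseudometric can track *realised regret*, which is the loss incurred by the policy that an optimiser actually returns. For every MDP with $N$ state-action pairs and coverability $C$, we construct an $\varepsilon$-optimal optimiser whose realised regret is a squared Euclidean distance between standardised rewards, up to a factor of $24\,C\ln N/\varepsilon$. This order is optimal in the worst case, among all optimisers and all pseudometrics. Moreover, a factor of order $C+\log N/\log\log N$ is necessary in *every* MDP. We also treat arbitrary environments with $n$ reward features, including continuous and partially observable ones. There, complex interpolation gives a factor of $O((C\log (n+1)/\varepsilon)^2)$, and a factor of $C/8$ is again necessary. Coverability therefore decides, up to logarithms and a square, whether realised regret behaves like a distance.

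## 1 Introduction

A learnt reward function is used by handing it to a policy optimiser. Its quality is then the true return of the resulting policy, compared to what the same optimiser would have obtained from the true reward. We call this difference the *realised regret*.

It would be useful to describe realised regret by a distance between reward functions, because many familiar arguments need a triangle inequality. For example, a reward model is often validated against a larger reward model, which has in turn been validated against people. This presumes that a good proxy for a good proxy is a good proxy. Statistical lower bounds likewise presume that no estimate is good for two rewards that are far apart.

However, realised regret does not obviously have this structure. Consider three actions, and let
$$R_1=(0,\tfrac12,1),\qquad R_2=(0,1-t,1),\qquad R_3=(0,1,1-t)$$
for a small $t>0$. Under exact optimisation, $R_2$ is a perfect proxy for $R_1$, and $R_3$ loses only $t$ as a proxy for $R_2$. Yet $R_3$ loses $1/2$ as a proxy for $R_1$. This could be an artefact of exact optimisation, or it could be an obstacle that every competent optimiser faces.

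In this paper, we measure the size of this obstacle. We first construct a near-optimal optimiser, together with a pseudometric that we call the *root metric*, whose square bounds realised regret from both sides. The ratio between the two bounds is linear in the coverability of the environment and logarithmic in its size. It has no further dependence on the dynamics or the discount. We then extend the construction to environments of any size. Finally, we prove lower bounds that apply to every optimiser and every pseudometric. For finite MDPs and fixed accuracy, they match our construction up to a logarithm in every environment, and up to a constant in the worst case.

### 1.1 Related Work

Reward metrics were introduced by Gleave et al. (2021), who proved an upper bound on regret for EPIC. Wulfe et al. (2022) added information about the dynamics. The closest work to ours is Skalse et al. (2024), who showed that STARC metrics are *sound* and *complete*: they bound worst-case regret from above and below, with constants that depend on the environment. Their worst case ranges over all pairs of policies that the proxy ranks in a given order. Their experiments instead measure a symmetrised realised regret under exact optimisation, and they list weaker notions of regret as an open direction. Fluri et al. (2024) study when a small error on a data distribution implies a small regret. We know of no earlier characterisation of when realised regret is comparable to a metric.

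Coverability was introduced by Xie et al. (2023) as a measure of the difficulty of exploration (see also Amortila et al., 2024). We use the variant in which the covering distribution must come from a policy. Geometrically, this is one plus the Minkowski asymmetry of the set of occupancy measures (Grünbaum, 1963). Realised regret is also related to Bregman divergences. Triangle inequalities for *given* divergences are studied by Abdullah et al. (2012) and Acharyya et al. (2013), whereas we optimise over all near-optimal decision rules.

Our tools come from the geometry of Banach spaces. The root metric uses the factorisation of Lozanovskii (1969), as in the generalised Mazur map of Odell and Schlumprecht (1994). For $\ell_p$ balls, our Lemma 2 is a form of the stability of Hölder's inequality (Aldaz, 2008). The map in Lemma 3 is due to Daher (1995) and Kalton (see Benyamini and Lindenstrauss, 2000, Chapter 9), and Andoni et al. (2018) proved Hölder estimates for it. We need a different estimate, which concerns the duality pairing and has the same exponent on both sides. Our logarithmic lower bounds use the blocking argument of James (1964), and a simple case of a phenomenon found by Figiel and Johnson (1980).

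### 1.2 Preliminaries

An *environment* is a compact convex set $\Omega\subset\mathbb R^n$ with more than one point. A *reward* is a vector $R\in\mathbb R^n$. Each point $x\in\Omega$ represents a policy, whose return is $\langle R,x\rangle$. The *range* of $R$ is
$$w(R)=\max_{x\in\Omega}\langle R,x\rangle-\min_{x\in\Omega}\langle R,x\rangle .$$
We let $\mathcal R$ be the set of rewards with $w(R)>0$.

The main example is a *finite MDP* $(\mathcal S,\mathcal A,\tau,\mu_0,\gamma)$ with $\gamma\in(0,1)$, at least two actions, and all states reachable. Here $n=N=|\mathcal S||\mathcal A|$, and $\Omega$ is the set of normalised occupancy measures. These are exactly the non-negative solutions of the *flow equations* (Puterman, 1994, Section 6.9):
$$\sum_a x(s,a)=(1-\gamma)\mu_0(s)+\gamma\sum_{s',a'}\tau(s\mid s',a')\,x(s',a')\qquad(s\in\mathcal S).$$
A reward that depends on the next state is replaced by its expectation under $\tau$.

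The *coverability* $C$ of an environment is given by
$$\frac1C=\max_{\mu\in\Omega}\ \inf_{R\in\mathcal R}\ \frac{\langle R,\mu\rangle-\min_{x\in\Omega}\langle R,x\rangle}{w(R)} .$$
Thus $1/C$ is the share of the range that can be guaranteed without knowing the reward. We fix a maximiser $\mu$ throughout.

**Proposition 1.** *We have $2\le C<\infty$, and $C\mu-x\in(C-1)\Omega$ for all $x\in\Omega$. In a finite MDP, $x\le C\mu$ coordinatewise for all $x\in\Omega$, and no occupancy measure has this property with a smaller constant.*

For example, $C=|\mathcal A|$ if actions do not affect transitions, however many states there are. In a deterministic tree, such as the generation of a text, $C$ is at least the number of leaves.

## 2 Root Metrics

In this section we say what it means for a pseudometric to track realised regret, and then describe our construction.

### 2.1 A Formal Definition of Distortion

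**Definition 1.** An *optimiser* is any function $\mathrm{Opt}:\mathcal R\to\Omega$. It is *$\varepsilon$-optimal* if $\langle R,\mathrm{Opt}(R)\rangle\ge\max_{x\in\Omega}\langle R,x\rangle-\varepsilon w(R)$ for all $R\in\mathcal R$. Its *realised regret* is
$$\mathrm{Reg}(R_1,R_2)=\frac{\max\{0,\ \langle R_1,\mathrm{Opt}(R_1)-\mathrm{Opt}(R_2)\rangle\}}{w(R_1)} .$$

Here $R_1$ is the true reward and $R_2$ is the proxy. A randomised algorithm is represented by its expected occupancy measure. We assume that $0<\varepsilon\le1/4$ throughout.

**Definition 2.** A pseudometric $d$ on $\mathcal R$ *tracks* an optimiser with *distortion* $K$ if there are positive constants $L,U$ with $U/L\le K$ such that
$$L\cdot d(R_1,R_2)^2\ \le\ \mathrm{Reg}(R_1,R_2)\ \le\ U\cdot d(R_1,R_2)^2\qquad\text{for all }R_1,R_2\in\mathcal R .$$
We let $K_\varepsilon$ be the infimum of $K$ over all $\varepsilon$-optimal optimisers and all pseudometrics.

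The two inequalities correspond to completeness and soundness. Skalse et al. (2024) use $d$ where we use $d^2$, but a change of exponent is forced:

**Proposition 2.** *Suppose that $\Omega$ has dimension at least two, and let $1\le q<2$. Then no $\varepsilon$-optimal optimiser and pseudometric $d$ satisfy $L d^q\le\mathrm{Reg}\le Ud^q$ with positive constants $L,U$.*

### 2.2 The Construction for Finite MDPs

Let $i$ range over state-action pairs, and set
$$\delta=\varepsilon/C,\qquad\theta=\delta/(2\ln N),\qquad M_i=\max_{x\in\Omega}x_i .$$
Given $R$, consider the following convex program, which has $3N$ variables:
$$
\begin{aligned}
\text{maximise }\ &\langle R,z\rangle\\
\text{subject to }\ &z/(1-2\delta)\text{ solves the flow equations},\quad x\in\Omega,\quad p\ge0,\quad \textstyle\sum_ip_i=1,\\
&|z_i|\le x_i^{1-2\theta}\,(M_i^2p_i/N)^{\theta}\quad\text{for all }i .
\end{aligned}\tag{1}
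$$
Its solution $z$ may have negative entries, which are removed by adding a little of $\mu$. The Lagrange multipliers of the flow equations for $z$ form a potential function. Let $r$ be the result of shaping $R$ with this potential and scaling so that $\langle r,z\rangle=1$. We will show that every product $r_iz_i$ is non-negative.

**Definition 3.** The *root optimiser* is $\mathrm{Opt}(R)=(z+\varepsilon\mu)/(1-2\delta+\varepsilon)$. The *root metric* is
$$d(R_1,R_2)=\sqrt{1-\langle s(R_1),s(R_2)\rangle},\qquad\text{where } s(R)_i=\operatorname{sign}(r_i)\sqrt{r_iz_i}.$$

In words, we canonicalise the reward, find the share of the return that each state-action pair contributes, and take signed square roots. Since $s(R)$ is a unit vector, $d$ is the Euclidean distance between the standardised rewards, divided by $\sqrt2$. Unlike in EPIC and STARC, the canonicalisation is nonlinear.

### 2.3 Continuous and Partially Observable Environments

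Our notion of an environment does not mention states. Suppose that rewards are linear in $n$ bounded features of the trajectory, and that policies can be mixed. The achievable feature expectations then form a bounded convex set, which we take to be closed. This covers continuous MDPs, POMDPs with history-dependent policies, and teams of agents with shared randomness. Program (1) is not available in these settings, and we will use a different smoothing in its place.

## 3 Theoretical Results

All proofs are in the appendix. We begin with the guarantee for root metrics:

**Theorem 1.** *In every finite MDP, the root optimiser is $\varepsilon$-optimal, and the root metric satisfies*
$$\frac{\varepsilon}{6\,C\ln N}\cdot d(R_1,R_2)^2\ \le\ \mathrm{Reg}(R_1,R_2)\ \le\ 4\cdot d(R_1,R_2)^2 .$$
*In particular, $K_\varepsilon\le24\,C\ln N/\varepsilon$.*

The soundness constant is therefore universal, and the number of states enters the completeness constant only through $C$ and a logarithm. A similar statement holds without any Markov structure:

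**Theorem 2.** *In every environment $\Omega\subset\mathbb R^n$, there is an $\varepsilon$-optimal optimiser, and a map $s$ from $\mathcal R$ to the unit sphere of $\mathbb R^{n+1}$, such that $d(R_1,R_2)=\sqrt{1-\langle s(R_1),s(R_2)\rangle}$ tracks the optimiser with distortion*
$$3\left(\frac{C\ln(2n+2)}{\varepsilon}\right)^2 .$$

For example, $C=2$ whenever $\Omega$ is centrally symmetric. Every such linear decision problem can thus be solved near-optimally in a way that makes its regret a squared Euclidean loss, up to a factor of order $\log^2 n$.

We next show that the dependence on $C$ and $N$ cannot be avoided in any environment:

**Theorem 3.** *(a) For every environment and every optimiser, there are $R,R'\in\mathcal R$ with*
$$\mathrm{Reg}(R,R')+\mathrm{Reg}(R',-R)\le 2/C .$$
*Consequently, $K_\varepsilon\ge C/8$.*

*(b) There is a universal constant $c>0$ such that $K_\varepsilon\ge c\ln N/\ln\ln N$ in every finite MDP with $N\ge16$.*

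Part (a) says that when coverability is large, two nearly harmless substitutions can turn a reward into its opposite. Part (b) says that distortion is unbounded along every sequence of MDPs of growing size. The two obstacles can also multiply:

**Theorem 4.** *Consider the MDP with $m=2^\nu\ge2$ states and $k\ge2$ actions in which each state, including the first, is drawn uniformly at random. Then $C=k$ and*
$$K_\varepsilon\ \ge\ \frac{(k-1)\,\nu}{256\,\varepsilon}.$$
*Hence $K_\varepsilon=\Theta(C\log N/\varepsilon)$ whenever $m\ge k$.*

Theorem 1 is thus tight in all three parameters at once. The pseudometric in these lower bounds may depend arbitrarily on the environment and the optimiser. Replacing $d^2$ with a higher fixed power only changes the constants, because the proofs apply the triangle inequality to chains of at most three steps.

One might hope to do better by symmetrising the regret, as in the experiments of Skalse et al. (2024). Let
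$$\mathrm{Sym}(R_1,R_2)=\Big\langle \tfrac{R_1}{w(R_1)}-\tfrac{R_2}{w(R_2)},\ \mathrm{Opt}(R_1)-\mathrm{Opt}(R_2)\Big\rangle .$$
For the root optimiser, this equals $\mathrm{Reg}(R_1,R_2)+\mathrm{Reg}(R_2,R_1)$, so Theorem 1 gives the same distortion. That distortion is still optimal for large $m$:

**Proposition 3.** *In the MDP of Theorem 4, let $\varepsilon\le1/16$, and suppose that an $\varepsilon$-optimal optimiser and a pseudometric $d$ satisfy $Ld^2\le\mathrm{Sym}\le Ud^2$ with $L,U>0$. Then $U/L\ge c\min\{k\nu/\varepsilon,\sqrt m\}$, for a universal constant $c>0$.*

Finally, we give a consequence for reward learning. It holds for any source of independent data, such as preferences or demonstrations.

**Corollary 1.** *Fix an optimiser that is tracked with distortion $K$. Let $\mathcal F\subset\mathcal R$ be finite, and let each $R\in\mathcal F$ generate i.i.d. data from a distribution $P_R$. Suppose that some algorithm, given $t$ samples, returns $\hat R\in\mathcal R$ with $\mathrm{Reg}(R,\hat R)\le\rho$ with probability at least $2/3$, for every $R\in\mathcal F$. Then maximum likelihood over $\mathcal F$, given $t\lceil18\ln(|\mathcal F|/\beta)\rceil$ samples, has realised regret at most $4K\rho$ with probability at least $1-\beta$.*

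For our optimisers, maximum likelihood therefore matches the rate of any other reward learning algorithm, up to the stated factors.

## 4 Discussion

We have shown that the best distortion with which a reward metric can track realised regret in finite MDPs is $\Theta(C\log N/\varepsilon)$ in the worst case. We have also shown that coverability controls this distortion in every individual environment. In well-covered environments, a Euclidean distance loses only logarithmic factors. In poorly covered ones, such as text generation with unrestricted rewards, no optimiser and no metric can achieve a small distortion. This supports the use of worst-case regret in the latter setting.

Our results have limitations. The upper bounds concern optimisers that we have designed, whereas the lower bounds concern all optimisers. The root metric requires a known environment and one convex program per reward, so it does not remove the cost of policy optimisation. Its lower bound on regret is also always smaller than $\varepsilon$. It is thus mainly relevant to rates of convergence, and Theorem 4 shows that a gap of this size is unavoidable.

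Two gaps remain. For general environments, we do not know whether the dependence on $C$ in Theorem 2 can be made linear. For an individual finite MDP at fixed $\varepsilon$, our bounds can differ by a factor of $\log N$. It would also be valuable to know the distortion of the optimisers that are used in practice.

## A Proofs of Miscellaneous Claims

**Proof of Proposition 1.** The infimum in the definition of $C$ is upper semicontinuous in $\mu$, so the maximum is attained. The infimum is positive at any relative interior point, so $C<\infty$. The normalised returns of $R$ and $-R$ sum to $1$, so $C\ge2$.

Applying the definition to $-R$ gives $\langle R,\mu\rangle\le\max_\Omega R-w(R)/C$, which also holds if $w(R)=0$. Hence $\langle R,C\mu-x\rangle\le(C-1)\max_\Omega R$ for all $R\in\mathbb R^n$ and $x\in\Omega$. Since $\Omega$ is closed and convex, $C\mu-x\in(C-1)\Omega$.

In a finite MDP, this gives $x\le C\mu$. Conversely, suppose that $\mu'\in\Omega$ and $x\le C'\mu'$ for all $x\in\Omega$. Then $C'>1$, and $(C'\mu'-x)/(C'-1)$ is a non-negative solution of the flow equations. So $\mu'$ is a mixture of points of $\Omega$ that puts weight $1/C'$ on $x$. Taking $x$ to be optimal for $R$ shows that $\mu'$ has normalised return at least $1/C'$. Thus $C\le C'$. ∎

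In a finite MDP, every state-action pair is visited by some policy, so $\mu$ is strictly positive. The affine hull of $\Omega$ is therefore the full solution set of the flow equations.

We will also use the following *chain inequality*. If an optimiser is tracked with distortion $K$, then the triangle inequality and Cauchy–Schwarz give
$$\mathrm{Reg}(R_0,R_j)\ \le\ jK\sum_{i=1}^{j}\min\{\mathrm{Reg}(R_{i-1},R_i),\ \mathrm{Reg}(R_i,R_{i-1})\}.\tag{2}$$
An $\varepsilon$-optimal optimiser has $\mathrm{Reg}(R,-R)\ge1-2\varepsilon\ge1/2$. In particular, its regret is not identically zero, so $K\ge1$.

## B Main Proofs

### B.1 Upper Bounds

We view $\Omega$ as a face of a symmetric convex body, round off that body, and optimise over a slice just below the face.

Let $B'$ be a convex body that is symmetric about the origin. A *normal pair* $(r,z)$ consists of a point $z\in B'$ and a linear functional $r$ with $\langle r,z\rangle=\max_{B'}r=1$. We say that $B'$ is *$(\alpha,\beta)$-round* if each normal pair can be assigned a Euclidean unit vector $s$, such that any two normal pairs satisfy
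$$\alpha\,(1-\langle s_1,s_2\rangle)\ \le\ 1-\langle r_1,z_2\rangle\ \le\ \beta\,(1-\langle s_1,s_2\rangle).$$
Scaling $B'$ does not affect this property.

**Lemma 1.** *Let $\delta=\varepsilon/C$, and suppose that some linear functional equals $1$ on $\Omega$. Let $B,B'$ be symmetric convex bodies in a space containing $\Omega$, with*
$$B\cap\operatorname{span}\Omega=\operatorname{conv}(\Omega\cup-\Omega)\qquad\text{and}\qquad(1-\delta)B\subseteq B'\subseteq B .$$
*If $B'$ is $(\alpha,\beta)$-round, then there are an $\varepsilon$-optimal optimiser and unit vectors $s(R)$ such that $d^2=1-\langle s(R_1),s(R_2)\rangle$ satisfies $(\alpha/3)\,d^2\le\mathrm{Reg}\le\beta\, d^2$.*

*Proof.* Let $H=(1-2\delta)\operatorname{aff}\Omega$, and let $z(R)$ maximise $R$ over $B'\cap H$. Set
$$\lambda=1-2\delta+\varepsilon,\qquad \mathrm{Opt}(R)=(z(R)+\varepsilon\mu)/\lambda .$$
Since $C\ge2$, we have $\delta\le1/8$ and $1\le\lambda\le5/4$.

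We first check feasibility. Every point of $\operatorname{conv}(\Omega\cup-\Omega)$ has the form $tx-(1-t)x'$ with $x,x'\in\Omega$. On $H$ we must have $2t-1=1-2\delta$. Thus
$$z(R)=(1-\delta)x-\delta x'\quad\text{for some }x,x'\in\Omega.\tag{3}$$
Now $z(R)+\varepsilon\mu=(1-\delta)x+\delta(C\mu-x')$, which lies in $\lambda\Omega$ by Proposition 1.

Next, the set $(1-2\delta)\Omega$ lies in $H$ and in the interior of $B'$. Hence
$$\langle R,\mathrm{Opt}(R)\rangle\ge\frac{(1-2\delta)\max_\Omega R+\varepsilon\langle R,\mu\rangle}{\lambda}\ge\max_\Omega R-\varepsilon w(R),$$
so the optimiser is $\varepsilon$-optimal.

Since $H$ meets the interior of $B'$, the normal cone of $B'\cap H$ is the sum of the normal cones of $B'$ and $H$ (Rockafellar, 1970, Corollary 23.8.1). So $R$ is the sum of a normal to $B'$ at $z(R)$ and a functional that is constant on $H$, and hence on $\Omega$. The normal is non-zero because $w(R)>0$. Scale it to obtain a normal pair $(r,z(R))$, and let $s(R)$ be the associated unit vector. For two rewards, we then have
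$$\mathrm{Reg}(R_1,R_2)=\frac{\langle R_1,z_1-z_2\rangle}{\lambda\,w(R_1)}=\frac{1-\langle r_1,z_2\rangle}{\lambda\, w(r_1)} .$$

It remains to show that $1\le\lambda w(r_1)\le3$. Let $r^+$ and $r^-$ be the maximum and minimum of $r_1$ on $\Omega$. Since $\pm(1-\delta)\Omega\subseteq B'$, we have $|r^\pm|\le1/(1-\delta)$. This gives $\lambda w(r_1)\le\frac54\cdot\frac{16}7<3$. By (3), we also have $1\le(1-\delta)r^+-\delta r^-$. The first term is at most $1$, so $r^-\le0$. Therefore
$$1\le(1-\delta)w(r_1)+(1-2\delta)r^-\le w(r_1).\qquad∎$$

We next construct round bodies for finite MDPs. Products and powers of vectors are taken coordinatewise.

**Lemma 2.** *Let $\Omega\subseteq[0,1]^N$ be compact and convex, with $\max_{x\in\Omega}x_i=1$ for each $i$. For $0<\theta<1/2$, let*
$$
\begin{aligned}
B&=\{z:|z|\le a\text{ for some }a\in\Omega\},\\
B_\theta&=\{z:|z|\le a^{1-2\theta}p^\theta\text{ for some }a\in\Omega\text{ and some probability vector }p\}.
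\end{aligned}
$$
*Then $N^{-\theta}B\subseteq B_\theta\subseteq N^\theta B$. Moreover, $B_\theta$ is $(\theta,4)$-round, with $s=\operatorname{sign}(r)\sqrt{rz}$.*

*Proof.* The set $B_\theta$ is compact, and it is convex because $a_i^{1-2\theta}p_i^\theta$ is concave. Taking $p$ uniform gives the first inclusion. For the second, $B$ contains the standard basis vectors, and hence the unit ball of $\ell_1$. In particular, $\sqrt{p/N}\in B$. By the weighted AM–GM inequality,
$$a^{1-2\theta}p^\theta\le N^\theta\big((1-2\theta)a+2\theta\sqrt{p/N}\big)\in N^\theta B .$$

Now let $(r,z)$ be a normal pair, where $|z|\le a^{1-2\theta}p^\theta$. Define
$$f(x)=\sum_i\big(|r_i|x_i^{1-2\theta}\big)^{1/(1-\theta)} .$$
Hölder's inequality and its equality case give $\max_{B_\theta}r=\max_\Omega f^{1-\theta}$, so $\max_\Omega f=1$. Thus
$$1=\langle r,z\rangle\le\sum_i|r_i|a_i^{1-2\theta}p_i^\theta\le f(a)^{1-\theta}\le1 .$$
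Equality holds throughout. So $a$ maximises $f$, and with $\sigma=\operatorname{sign}(r)$ we have
$$p=\big(|r|a^{1-2\theta}\big)^{1/(1-\theta)},\qquad z=\sigma a^{1-2\theta}p^\theta .$$

The exponent of $x_i$ in $f$ lies in $(0,1)$. Hence $a_i>0$ whenever $r_i\ne0$, since otherwise $f$ would have derivative $+\infty$ in the direction of a strictly positive point of $\Omega$. Let $b_i=p_i/a_i$ if $r_i\neq0$, and let $b_i=0$ otherwise. The gradient of $f$ at $a$ is a positive multiple of $b$, so
$$\langle b,x\rangle\le\langle b,a\rangle=1\quad\text{for all }x\in\Omega .\tag{4}$$
Substituting $p=ab$ gives
$$z=\sigma a^{1-\theta}b^\theta,\qquad r=\sigma b^{1-\theta}a^\theta,\qquad s=\sigma\sqrt{ab}.$$
In particular, $s$ is a unit vector.

Take two normal pairs, with associated vectors $(a,b,\sigma)$ and $(a',b',\sigma')$. Let $y=ba'$ and $y'=ab'$. By (4), each of these non-negative vectors has sum at most $1$. For $t\in(0,1)$, define
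$$u(t)=1-\sum_i\sigma_i\sigma_i'\,y_i^{1-t}(y_i')^t,\qquad v(t)=1-\sum_{i:\ \sigma_i\sigma_i'=1}y_i^{1-t}(y_i')^t .$$
Then $u(\theta)=1-\langle r,z'\rangle$ and $u(1/2)=1-\langle s,s'\rangle$. Hölder's inequality gives $\sum_iy_i^{1-t}(y_i')^t\le1$, so $0\le v\le u\le2v$. Moreover, $v$ is concave and non-negative on $(0,1)$, which implies that $2\theta v(1/2)\le v(\theta)\le2v(1/2)$. Together, these give $\theta u(1/2)\le u(\theta)\le4u(1/2)$. ∎

**Proof of Theorem 1.** Total mass is a linear functional that equals $1$ on $\Omega$. Divide coordinate $i$ by $M_i$, and apply Lemma 2 with $\theta=\delta/(2\ln N)$. The body $B'=N^{-\theta}B_\theta$ satisfies $(1-\delta)B\subseteq e^{-\delta}B\subseteq B'\subseteq B$.

Clearly $\operatorname{conv}(\Omega\cup-\Omega)\subseteq B\cap\operatorname{span}\Omega$. Conversely, let $z\in\operatorname{span}\Omega$ with $|z|\le x\in\Omega$. The vectors $(x\pm z)/2$ are non-negative and lie in $\operatorname{span}\Omega$. By the flow equations, they are non-negative multiples of occupancy measures. Their masses sum to $1$ and their difference is $z$, so $z\in\operatorname{conv}(\Omega\cup-\Omega)$.

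Lemma 1 now gives the stated bounds. In the original coordinates, maximising over $B'\cap H$ is program (1). The functionals that are constant on $H$ are the linear combinations of the flow equations, and these are the potential shaping terms. Finally, the change of coordinates does not affect the products $r_iz_i$. The optimiser and the metric are thus those of Definition 3. ∎

For a general body, the concavity used in Lemma 2 is not available. We instead make $u$ a non-negative *harmonic* function of a complex parameter, and apply Harnack's inequality.

We recall the facts that we need. Given two norms $\|\cdot\|_0,\|\cdot\|_1$ on $\mathbb C^D$, consider the bounded continuous functions $F$ from the strip $\{0\le\operatorname{Re}\zeta\le1\}$ to $\mathbb C^D$ that are holomorphic in its interior. Let
$$\|F\|=\sup_{y\in\mathbb R}\max\{\|F(iy)\|_0,\|F(1+iy)\|_1\},\qquad\|z\|_t=\inf\{\|F\|:F(t)=z\}\quad(0<t<1).$$
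Vertical translation shows that $\|F(\zeta)\|_{\operatorname{Re}\zeta}\le\|F\|$. The *duality theorem* states that the dual of the norm $\|\cdot\|_t$ is the norm obtained in the same way from the duals of $\|\cdot\|_0$ and $\|\cdot\|_1$ (Calderón, 1964; Bergh and Löfström, 1976, Corollary 4.5.2). We take duals with respect to the bilinear pairing $\langle r,z\rangle=\sum_jr_jz_j$.

**Lemma 3.** *For every symmetric convex body $B\subset\mathbb R^D$ and every $0<\theta<1/2$, there is a $(\theta,1/\theta)$-round body $B'$ with $(2D)^{-\theta}B\subseteq B'\subseteq B$. The associated unit vectors lie in $\mathbb R^D$.*

*Proof.* Write $|\cdot|$ for the Euclidean norm. By John's theorem, we can choose coordinates in which $B$ contains the Euclidean ball of radius $1$ and lies in the ball of radius $\sqrt D$. On $\mathbb C^D$, let $\|z\|_0=\max_{r\in B^\circ}|\langle r,z\rangle|$, where $B^\circ\subset\mathbb R^D$ is the polar body. The real unit ball of this norm is $B$, and $|z|/\sqrt{2D}\le\|z\|_0\le|z|$. Let $\|\cdot\|_1$ be the dual norm, so that $\|z\|_0\le\|z\|_1\le2D\|z\|_0$.

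The three lines theorem gives $\|z\|_0\le\|z\|_\theta$. The function $F(\zeta)=(2D)^{\theta-\zeta}z$ gives $\|z\|_\theta\le(2D)^\theta\|z\|_0$. Hence $B'=\{z\in\mathbb R^D:\|z\|_\theta\le1\}$ satisfies the required inclusions.

By the duality theorem, the dual of $\|\cdot\|_t$ is $\|\cdot\|_{1-t}$. The two endpoint norms are invariant under complex conjugation. The map $F\mapsto\overline{F(\bar\zeta)}$ shows that the same is true of every $\|\cdot\|_t$. In particular,
$$|z|^2=\langle\bar z,z\rangle\le\|z\|_{1/2}^2 .\tag{5}$$

Let $(r,z)$ be a normal pair of $B'$. If $\|y\|_\theta\le1$, then $\operatorname{Re}y\in B'$, so $\operatorname{Re}\langle r,y\rangle\le1$. Thus $\|r\|_{1-\theta}\le1$. Take minimising sequences in the definitions of $\|z\|_\theta$ and $\|r\|_{1-\theta}$, reflect the second by $\zeta\mapsto1-\zeta$, and apply Montel's theorem. This gives holomorphic functions $F,G$ on the open strip with
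$$F(\theta)=z,\qquad G(\theta)=r,\qquad\|F(\zeta)\|_{\operatorname{Re}\zeta}\le1,\qquad\|G(\zeta)\|_{1-\operatorname{Re}\zeta}\le1 .$$
By averaging $F(\zeta)$ with $\overline{F(\bar\zeta)}$, and likewise for $G$, we may assume that both are real on $(0,1)$.

The holomorphic function $\langle G,F\rangle$ has modulus at most $1$, and equals $1$ at $\theta$. By the maximum principle, it equals $1$ everywhere. By (5), the vectors $F(1/2)$ and $G(1/2)$ have Euclidean length at most $1$. Their inner product is $1$, so they are the same unit vector. We call it $s$.

Now take two normal pairs, and let $u(\zeta)=1-\operatorname{Re}\langle G_1(\zeta),F_2(\zeta)\rangle$. This function is harmonic and non-negative, and
$$u(\theta)=1-\langle r_1,z_2\rangle,\qquad u(1/2)=1-\langle s_1,s_2\rangle .$$
The map $\zeta\mapsto\tan(\frac\pi2(\zeta-\frac12))$ takes the strip conformally onto the unit disc. It sends $1/2$ to $0$, and $\theta$ to a point of modulus $\rho=\tan(\frac\pi4-\frac{\pi\theta}2)$. Harnack's inequality gives
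$$\frac{1-\rho}{1+\rho}\,u(1/2)\le u(\theta)\le\frac{1+\rho}{1-\rho}\,u(1/2).$$
Since $(1-\rho)/(1+\rho)=\tan(\pi\theta/2)\ge\theta$, the lemma follows. ∎

**Proof of Theorem 2.** Identify $\Omega$ with $\Omega\times\{1\}$, and work in its linear span, which has dimension $D\le n+1$. Apply Lemma 3 to $B=\operatorname{conv}(\Omega\cup-\Omega)$, with $\theta=\delta/\ln(2n+2)$ and $\delta=\varepsilon/C$. Then $(2D)^{-\theta}\ge1-\delta$, so Lemma 1 gives distortion $3/\theta^2$. ∎

### B.2 Lower Bounds

**Proof of Theorem 3(a).** For $R\in\mathcal R$, let $g_R(x)=(\max_\Omega R-\langle R,x\rangle)/w(R)$. These form a compact set of affine functions on $\Omega$. Since $g_R$ is the normalised return of $-R$, we have $\max_x\min_Rg_R(x)=1/C$. By the minimax theorem and Carathéodory's theorem, there is a finitely supported distribution over rewards such that $\mathbb E_R[g_R(x)]\le1/C$ for every $x\in\Omega$.

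Draw $R$ and $R'$ independently from this distribution. Then
$$\mathbb E\big[\mathrm{Reg}(R,R')+\mathrm{Reg}(R',-R)\big]\le\mathbb E\big[g_R(\mathrm{Opt}(R'))\big]+\mathbb E\big[g_{R'}(\mathrm{Opt}(-R))\big]\le2/C,$$
which proves the first claim. For an $\varepsilon$-optimal optimiser, (2) now gives $1/2\le\mathrm{Reg}(R,-R)\le4K/C$. ∎

For the remaining bounds, fix an $\varepsilon$-optimal optimiser, and define on $\mathbb R^n$
$$h(R)=\sup_{P\in\mathcal R}\langle R,\mathrm{Opt}(P)\rangle,\qquad \Delta(R_1,R_2)=h(R_1)+h(R_2)-h(R_1+R_2).$$
The function $h$ is sublinear, so $\Delta\ge0$. Write $\mathrm{gap}(R,P)=h(R)-\langle R,\mathrm{Opt}(P)\rangle$, and note that $w(R)\,\mathrm{Reg}(R,P)\le\mathrm{gap}(R,P)$. For any $\eta>0$, a reward $P$ that nearly attains $h(R_1+R_2)$ satisfies
$$\mathrm{gap}(R_1,P)+\mathrm{gap}(R_2,P)\le\Delta(R_1,R_2)+\eta .\tag{6}$$
A small value of $\Delta$ thus means that two rewards share a good proxy.

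**Lemma 4.** *Suppose that the optimiser is tracked with distortion $K$. If $R_1,R_2,R_3\in\mathcal R$, $w(R_1)\le w(R_2)$, and $\kappa>0$, then*
$$\langle R_1,\mathrm{Opt}(R_1)\rangle+\kappa h(R_3)-h(R_1+\kappa R_3)\ \le\ \max\{3K,\kappa\}\,\big(\Delta(R_1,R_2)+\Delta(R_2,R_3)\big).$$

*Proof.* Use (6) to choose $P$ for $(R_1,R_2)$ and $P'$ for $(R_2,R_3)$. Since $h(R_1+\kappa R_3)\ge\langle R_1+\kappa R_3,\mathrm{Opt}(P')\rangle$, the left-hand side is at most
$$w(R_1)\,\mathrm{Reg}(R_1,P')+\kappa\,\mathrm{gap}(R_3,P').$$
Applying (2) to the chain $R_1,P,R_2,P'$, and using $w(R_1)\le w(R_2)$, gives
$$w(R_1)\,\mathrm{Reg}(R_1,P')\le3K\big(\mathrm{gap}(R_1,P)+\mathrm{gap}(R_2,P)+\mathrm{gap}(R_2,P')\big).$$
Now apply (6) twice, and let $\eta\to0$. ∎

**Lemma 5.** *Let $m\ge1$ be an integer. Every finite MDP with $N\ge2^{14}m^5$ has rewards $R_1,\dots,R_m$ of range at most $C$, such that $w(\sum_{j\in I}\sigma_jR_j)\ge2|I|/9$ for every set $I$ and all signs $\sigma_j$.*

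*Proof.* Use the coordinates $y_i=x_i/\mu_i-1$. In these coordinates, $\Omega=\{y\in E:y\ge-1\}$ for a subspace $E$ of dimension at least $N-|\mathcal S|\ge N/2$. Each $y_i$ is, up to a constant, the return of a reward. By Proposition 1, its range is at most $C$.

Let $\Pi$ be the orthogonal projection onto $E$. Its diagonal entries lie in $[0,1]$ and sum to at least $N/2$, so at least $N/3$ of them are at least $1/4$. Call an entry *large* if its modulus exceeds $1/(8m)$. Every row and column has Euclidean length at most $1$, and so has fewer than $64m^2$ large entries. Each column therefore has a large entry in the same row as at most $2^{12}m^4$ columns, including itself. We can thus greedily choose a set $J$ of $m$ columns with $\Pi_{jj}\ge1/4$, such that no row has large entries in two of them.

For any signs, the vector $v=\sum_{j\in J}\sigma_j\Pi e_j$ lies in $E$. It satisfies $|v_i|\le9/8$ for all $i$, and $\sigma_jv_j\ge1/8$ for all $j\in J$. Hence $\pm\frac89v\in\Omega$, and the rewards $y_j$ with $j\in J$ have the required property. ∎

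**Proof of Theorem 3(b).** Suppose that the optimiser is tracked with distortion $K$. Let $W(R)=h(R)+h(-R)$. By $\varepsilon$-optimality,
$$w(R)/2\le\langle R,\mathrm{Opt}(R)\rangle+h(-R)\le W(R)\le w(R).$$
Let $R,R'\in\mathcal R$, named so that $w(R)\le w(R')$. Apply Lemma 4 with $\kappa=1$ to $(R,R',-R)$ and to $(R,-R',-R)$. Adding the two inequalities gives
$$W(R)\le3K\big(2W(R)+2W(R')-W(R+R')-W(R-R')\big).$$
It follows that
$$\min_\pm W(R\pm R')\le2\Big(1-\frac1{12K}\Big)\max\{W(R),W(R')\}.\tag{7}$$

Assume that $N\ge2^{19}$, since smaller values are covered by $K\ge1$. Let $\nu=\lfloor(\log_2N-14)/5\rfloor$ and $m=2^\nu$, and take the rewards from Lemma 5. Combine them in pairs for $\nu$ rounds, choosing the better sign in (7) each time. Every partial sum lies in $\mathcal R$, by Lemma 5. The final signed sum $R$ satisfies
$$m/9\le w(R)/2\le W(R)\le C\,m\,e^{-\nu/(12K)} .$$
Since $C\le8K$ by part (a), we get $12K\ln(72K)\ge\nu$, which proves the claim. ∎

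**Proof of Theorem 4.** After scaling by $m$, the coordinates of $\Omega$ are the probabilities $\pi(a\mid s)$. Proposition 1 gives $C=k$. Suppose that the optimiser is tracked with distortion $K$.

Independently in each state, choose a uniformly random ordered pair of distinct actions, called the *goal* and the *taboo*. For a set of states $I$, let $R_I$ vanish outside $I$. In each state of $I$, let it be $0$ on the goal, $-1$ on the taboo, and $-1/(k-1)$ on all other actions. Let $\bar R_I$ be the same reward with goals and taboos exchanged. Both have range $|I|$.

Arrange the states as the leaves of a complete binary tree. Let $e_\ell=-\mathbb E[h(R_I)]/2^\ell$, where $I$ is the set of leaves of a uniformly random subtree of height $\ell$. If $I'$ is the sibling of $I$, then
$$\mathbb E[\Delta(R_I,R_{I'})]=\mathbb E[\Delta(R_{I'},\bar R_I)]=2^{\ell+1}(e_{\ell+1}-e_\ell).\tag{8}$$
Hence $0\le e_0\le\dots\le e_\nu$.

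To bound $e_\nu$, condition on the goals, and run the optimiser on the reward that is $1$ on each goal and $0$ elsewhere. The resulting policy puts total mass at most $\varepsilon m$ on non-goal actions, and it does not depend on the taboos. Each non-goal action has conditional expected reward at least $-2/(k-1)$ under $R_{\mathcal S}$. Thus $e_\nu\le2\varepsilon/(k-1)$. We can therefore fix $\ell<\nu$ with
$$e_{\ell+1}-e_\ell\le\frac{2\varepsilon}{(k-1)\nu}.$$

Apply Lemma 4 to $(R_I,R_{I'},\bar R_I)$ with $\kappa=k-1$. The three terms on its left-hand side are bounded as follows:

- By $\varepsilon$-optimality, $\langle R_I,\mathrm{Opt}(R_I)\rangle\ge-\varepsilon2^\ell$.
- Since $e_\ell\le e_\nu$, we have $\kappa\,\mathbb E[h(\bar R_I)]\ge-2\varepsilon2^\ell$.
- The reward $R_I+\kappa\bar R_I$ is at most $-1$ on every action in every state of $I$, so $-h(R_I+\kappa\bar R_I)\ge2^\ell$.

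Theorem 3(a) gives $\max\{3K,\kappa\}\le8K$. Taking expectations and using (8), we obtain
$$\frac14\le1-3\varepsilon\le8K\cdot4\cdot\frac{2\varepsilon}{(k-1)\nu},$$
which is the stated bound. The matching upper bound is Theorem 1. ∎

### B.3 Other Proofs

**Proof of Proposition 2.** Suppose that such a $d$ exists. Choose $R,R'$ such that every non-zero linear combination of them lies in $\mathcal R$. Let $R_t=(1-t)R+tR'$, and let $w_0=\min_{t\in[0,1]}w(R_t)>0$. The function $\varphi(t)=h(R_t)$ is convex and Lipschitz. For an integer $m$, let
$$\Delta_j=\Delta(R_{j/m},R_{(j+1)/m})=\varphi\big(\tfrac jm\big)+\varphi\big(\tfrac{j+1}m\big)-2\varphi\big(\tfrac{2j+1}{2m}\big).$$
Each $2m\Delta_j$ is the increase in the slope of $\varphi$ between two adjacent intervals, so $\sum_j\Delta_j=O(1/m)$. By (6), we have $d(R_{j/m},R_{(j+1)/m})\le2(\Delta_j/(w_0L))^{1/q}$. The triangle inequality and Hölder's inequality now give $d(R,R')=O(m^{1-2/q})$. Letting $m\to\infty$ shows that $d(R,R')=0$, and likewise $d(R',-R)=0$. This contradicts $\mathrm{Reg}(R,-R)\ge1/2$. ∎

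**Proof of Proposition 3.** Use the coordinates $\pi(a\mid s)$, and write $K=U/L\ge1$. Choose a goal in each state, independently and uniformly, and let $G$ be $1/m$ on the goals and $0$ elsewhere. Choose two distinct states $s,s'$ and a non-goal action in each, all uniformly. Let $T$ and $T'$ be the indicators of these two state-action pairs. Let $\tilde G$ be $G$ with the goal at $s$ moved to the action chosen there. Set
$$R_t=G-tT-(1-t)T'\quad(0\le t\le1),\qquad\tilde R=\tilde G-T' .$$
All of these rewards have range $2$.

Let $\psi(t)=\langle T'-T,\mathrm{Opt}(R_t)\rangle$. Then $2\,\mathrm{Sym}(R_t,R_{t'})=(t-t')(\psi(t)-\psi(t'))$. Since $\mathrm{Sym}\ge0$, the function $\psi$ is non-decreasing.

The policy $\mathrm{Opt}(R_0)$ puts mass at most $2\varepsilon m$ on non-goal actions. Given $G$ and $T'$, the pair indicated by $T$ is uniform among $(m-1)(k-1)$ non-goal pairs. So $\mathbb E\langle T,\mathrm{Opt}(R_0)\rangle\le4\varepsilon/(k-1)$, and the same bound holds for $T'$ and $R_1$. Hence
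$$\mathbb E[\psi(0)]\ge-4\varepsilon,\qquad\mathbb E[\psi(1)-\psi(0)]\le8\varepsilon/(k-1).$$

Given $\tilde G$ and $T'$, the state $s$ is uniform among the states other than $s'$. Thus $\varepsilon$-optimality gives $\mathbb E\langle T-T',\mathrm{Opt}(\tilde R)\rangle\ge1-4\varepsilon$. We have $R_t-\tilde R=(G-\tilde G)+t(T'-T)$ and $w(G-\tilde G)=2/m$. It follows that
$$\mathrm{Sym}(R_0,\tilde R)\le\frac1m,\qquad\mathbb E[\mathrm{Sym}(R_t,\tilde R)]\ge\frac{t(1-8\varepsilon)}2-\frac1m\ge\frac t4-\frac1m .$$

Let $\xi_j=\psi(2^{-j})-\psi(2^{-j-1})$, so that $L\,d(R_{2^{-j}},R_{2^{-j-1}})^2\le2^{-j}\xi_j/4$. Note that $d(R_t,R_0)\to0$ as $t\to0$, and that $\sum_{i\ge0}2^{-i/2}\le4$. The triangle inequality and Cauchy–Schwarz therefore give
$$L\,d(R_{2^{-\ell}},R_0)^2\le2^{-\ell}\sum_{j\ge\ell}2^{-(j-\ell)/2}\xi_j .$$
Using the triangle inequality through $R_0$ and taking expectations, we get
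$$\frac14\le2K\sum_{j\ge\ell}2^{-(j-\ell)/2}\,\mathbb E[\xi_j]+\frac{3K\,2^\ell}m .$$
Finally, average this over the integers $0\le\ell\le\nu/2$, and use $\sum_j\mathbb E[\xi_j]\le8\varepsilon/(k-1)$. This yields
$$\frac14\le K\Big(\frac{128\,\varepsilon}{(k-1)\nu}+\frac3{\sqrt m}\Big).\qquad∎$$

**Proof of Corollary 1.** We use the testing argument of Le Cam (1973). Let $R$ be the true reward, and let $R'\in\mathcal F$ satisfy $\mathrm{Reg}(R,R')>4K\rho$. By (2), no $\hat R$ has realised regret at most $\rho$ for both $R$ and $R'$. The given algorithm therefore shows that $P_R^{\otimes t}$ and $P_{R'}^{\otimes t}$ have total variation distance at least $1/3$. Their Hellinger affinity is then at most $\sqrt{8/9}\le e^{-1/18}$.

Now take $jt$ samples, and apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $R'$ is at least that of $R$ with probability at most $e^{-j/18}$. A union bound over $R'\in\mathcal F$ finishes the proof. ∎
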